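\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax \let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\KL}{\mathrm{D}_{\mathrm{KL}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\op}{\mathrm{op}}
\renewcommand{\d}{\mathrm{d}}
\allowdisplaybreaks

\title{\LARGE\bf The Continuous-Time Limit of Randomizing at Every Step:\\ A Sharp Dini Criterion and Dimension-Free Rates under Matched Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A policy with memory can be made Markovian on a time grid by resampling its memory from the current state at every step. We study when the resulting chains have a continuous-time limit.
Our main result concerns an arbitrary process on a Polish space. If a modulus that measures its three-point memory satisfies Dini's condition, then the chains converge to a single Markov process along all grids with vanishing mesh, and the $L^2$ operator-norm error does not accumulate over the horizon. Among regular moduli, Dini's condition cannot be weakened.
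For linear time-invariant systems with Brownian noise, we show that the limit exists for all initial laws and finite-energy policies if and only if the noise is matched, that is, it acts in every direction in which the control acts.
In that case the convergence holds in relative entropy. For finite mixtures of bounded feedback laws, and for martingale drifts with a finite fourth moment, which include Gaussian mixture bridges, the $N$-step Schr\"odinger Bridge cost exceeds its limit by $O(1/N)$. This order is attained, and the bounds contain no explicit dimension factor.
Finally, we show that without noise the limit can fail to exist for a mixture of three translations with bounded densities.
\end{abstract}

\section{Introduction}

Many methods for density steering and for Schr\"odinger Bridge (SB) problems have two stages. One first builds a process with the desired marginals by mixing simple bridges, and then removes the memory of which bridge was chosen. In continuous time, the second stage averages the control given the current state~\cite{gyongy,shi,flow}. In discrete time, it replaces the process by the Markov chain with the same one-step transitions~\cite{gushchin}. Both operations are called Markovian projection.

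Rapakoulias, Liu and Tsiotras~\cite{source} recently applied the discrete operation to the Gaussian mixture model (GMM) policy of~\cite{balci}. Their controller randomizes over the components at every step. For Gaussian components and a Brownian reference, they showed that its generator converges pointwise to that of the diffusion in~\cite{flow}. This leaves two questions open. For which processes does randomizing at every step have a continuous-time limit, and how many steps are needed to approach it? The usual numerical analysis is poorly suited to these questions. It requires local errors much smaller than the step size, and regularity of an averaged feedback which, in general, is only measurable.

In this work, we show that the local errors of the Markovian projection do not add up. Halving all the steps of a grid changes the transition operator by at most the relative size of the memory within \emph{one} step, however many steps there are. Our results are as follows.
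\begin{enumerate}
\item For any process whose memory modulus $\kappa$ satisfies $\int_{0+}\kappa(h)\,\d h/h<\infty$, the limit exists, is Markov, and does not depend on the grids (Theorem~\ref{thm:dini}). For every regular modulus that violates this condition, there is a Gaussian counterexample (Theorem~\ref{thm:sharp}).
\item For systems with a Lipschitz drift and matched additive Brownian noise, the projections of every finite-energy policy converge in relative entropy. For bounded policies with arbitrary memory, the transition operators converge at the rate $\sqrt h$ in the mesh $h$, uniformly in the horizon (Theorem~\ref{thm:matched}). For linear time-invariant systems, matching is necessary if all policies are to have a limit (Corollary~\ref{cor:iff}).
\item Under matched noise, the SB cost converges at the rate $h$ for finite mixtures of bounded feedback laws and for martingale drifts in $L^4$ (Theorem~\ref{thm:rate}). This covers the SB policy of~\cite{source}, for which the rate is attained (Proposition~\ref{prp:lower}).
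\item Without noise, convergence can fail even for three translating components with bounded densities (Proposition~\ref{prp:three}).
\end{enumerate}

\section{Preliminaries}

\subsection{Discrete-Time Markovian Projection}

Let $(x_t)_{t\in[0,T]}$ be a process on a Polish space, with law $r$ and marginals $\rho_t$. We write $x_{[s,t]}$ for its path on $[s,t]$, and $\|\cdot\|_2$ for $L^2$ norms. The transition operators
\[
K_{st}g=\E[g(x_t)\,|\,x_s=\cdot\,],\qquad K_{st}:L^2(\rho_t)\to L^2(\rho_s),
\]
are contractions. For a grid $R=\{t_0<\dots<t_N\}$ with mesh $|R|$, let
\[
K^R=K_{t_0t_1}K_{t_1t_2}\cdots K_{t_{N-1}t_N}.
\]
If $R$ is a grid of $[0,T]$, let $r^R$ be the law obtained by drawing $x_0\sim\rho_0$, and then drawing the path on each cell $[t_k,t_{k+1}]$ from its conditional law under $r$ given $x_{t_k}$ alone. Then $r^R$ agrees with $r$ on each cell, and on the grid it is a Markov chain with end-to-end operator $K^R$. We denote the uniform grid with $N$ cells by $R_N$.

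If $r=\sum_\ell\lambda_\ell p^\ell$ is a mixture of Markov laws, then $r^R$ is the policy that redraws the label $\ell$ from its posterior given $x_{t_k}$ at every grid time, and follows $p^\ell$ until the next one. If the $p^\ell$ are Gaussian SBs, its values on $R_N$ form exactly the SB chain of~\cite{source}. The two also have the same SB cost, because between grid times both $r^R$ and the reference follow Brownian bridges.

\subsection{Systems with Matched Noise}

Consider the system
\begin{equation}\label{sys}
\d x_t=\big(b_t(x_t)+Bu_t\big)\d t+D\,\d w_t,\qquad x_0\sim\rho_0,
\end{equation}
in $\R^n$. Here $b$ is measurable and uniformly Lipschitz in $x$, $b_t(0)$ is bounded, and, without loss of generality, $D$ has full column rank. A \emph{policy} is a process $u$ that is progressively measurable for a filtration $(\mathcal F_t)$ in which $w$ is a Brownian motion. It has \emph{finite energy} if $\E\int_0^T\|u_t\|^2\d t<\infty$. The reference $q$ is the law of \eqref{sys} with $u=0$.

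The noise is \emph{matched} if $\operatorname{range}B\subset\operatorname{range}D$. In this case, we set
\[
v_t=D^{+}Bu_t,\qquad y_t=\int_0^tv_\tau\,\d\tau+w_t.
\]
Then $\d x_t=b_t(x_t)\d t+D\,\d y_t$, so that $x_{[s,t]}$ and $(x_s,y_{[s,t]}-y_s)$ determine each other. We will use the innovations theorem and F\"ollmer's entropy formula in the following form.

\begin{proposition}[{\cite[Ch.~7]{ls}, \cite{follmer,lehec}}]\label{prp:follmer}
Assume matched noise and finite energy. Let $Z$ be an $\mathcal F_s$-measurable random vector that includes $x_s$, and let $\hat v_t=\E[v_t|Z,x_{[s,t]}]$ for $t\ge s$. Then $y_t-y_s-\int_s^t\hat v_\tau\d\tau$ is a Brownian motion in the filtration generated by $(Z,x_{[s,t]})$. The expected KL divergence of the law of $x_{[s,t]}$ given $Z$ from the uncontrolled law started at $x_s$ equals $\frac12\int_s^t\E\|\hat v_\tau\|^2\d\tau$.
\end{proposition}

\section{Continuous-Time Limit for General Processes}

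In this section, we make no assumption on the dynamics or on the regularity of the paths. We measure memory by how much one earlier observation improves a prediction, relative to the error that remains. The \emph{memory modulus} $\kappa(h)$ is the smallest constant such that
\begin{equation}\label{kappa}
\big\|\E[G|x_s,x_\tau]-\E[G|x_\tau]\big\|_2\le\kappa(h)\big\|G-\E[G|x_s,x_\tau]\big\|_2
\end{equation}
for all $s<\tau<t$ with $t-s\le h$ and all $G=g(x_t)\in L^2$. We set $\kappa(h)=\infty$ if there is no such constant. The modulus is nondecreasing, and it vanishes for Markov processes.

It can be bounded as follows. Let $P$ and $Q$ be the laws of $x_t$ given $(x_s,x_\tau)$ and given $x_\tau$, respectively. By the Cauchy--Schwarz inequality,
\begin{equation}\label{chi}
|\E_Qg-\E_Pg|^2\le\chi^2(Q\|P)\operatorname{Var}_P(g).
\end{equation}
Hence, a uniform almost sure bound on $\chi^2(Q\|P)$ is a bound on $\kappa(h)^2$.

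The key step is the next estimate, in which the number of cells does not appear.

\begin{lemma}\label{lem:key}
Let $R'$ be obtained from $R$ by inserting at most one point in each cell, and only in cells of length at most $h$. Then $\|K^R-K^{R'}\|_\op\le\kappa(h)$.
\end{lemma}

\begin{proof}
Let $P_k=K_{t_kt_{k+1}}$. Let $P'_k=K_{t_k\tau}K_{\tau t_{k+1}}$ if $\tau$ is inserted in the $k$-th cell, and $P_k'=P_k$ otherwise. Given $f_0\in L^2(\rho_{t_0})$ and $g_N\in L^2(\rho_{t_N})$, propagate the first forward with the fine chain and the second backward with the coarse chain:
\[
f_{k+1}=(P'_k)^*f_k,\qquad g_k=P_kg_{k+1}.
\]
Telescoping $\langle f_k,g_k\rangle$ gives
\begin{equation}\label{tele}
\langle f_0,(K^R-K^{R'})g_N\rangle=\sum_k\langle f_k,(P_k-P'_k)g_{k+1}\rangle .
\end{equation}
Consider a cell $[s,t]=[t_k,t_{k+1}]$ with an inserted point $\tau$, and let $F=f_k(x_s)$ and $G=g_{k+1}(x_t)$. Its term in \eqref{tele} equals
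\begin{multline*}
\E\big[F\,(G-\E[G|x_\tau])\big]\\
=\E\big[(F-\E[F|x_\tau])\,(\E[G|x_s,x_\tau]-\E[G|x_\tau])\big].
\end{multline*}
The squared norm of the first factor is
\[
\|f_k\|_2^2-\|K_{s\tau}^*f_k\|_2^2\le\|f_k\|_2^2-\|f_{k+1}\|_2^2 .
\]
By \eqref{kappa}, the squared norm of the second factor is at most
\[
\kappa(h)^2\|G-\E[G|x_s]\|_2^2=\kappa(h)^2\big(\|g_{k+1}\|_2^2-\|g_k\|_2^2\big).
\]
Both differences are nonnegative for every $k$, and both telescope. By the Cauchy--Schwarz inequality, the absolute value of \eqref{tele} is at most $\kappa(h)\|f_0\|_2\|g_N\|_2$.
\end{proof}

Only a sum over scales remains. Define
\[
\Omega(h)=\sum_{j\ge0}\kappa(2^{-j}h).
\]
Finiteness of $\Omega(h)$ for some $h>0$ is Dini's condition $\int_{0+}\kappa(h)\,\d h/h<\infty$. It implies that $\Omega(h)\to0$ as $h\to0$.

\begin{theorem}\label{thm:dini}
Let $x$ be a process on a Polish space whose memory modulus satisfies Dini's condition. Then there is a Markov law $p$ with marginals $\rho_t$ whose transition operators $\bar K_{st}$ satisfy
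\begin{equation}\label{main}
\|K^R-\bar K_{st}\|_\op\le2\,\Omega(|R|)
\end{equation}
for all $s<t$ and every grid $R$ of $[s,t]$. Moreover, the finite-dimensional distributions of $r^R$ converge to those of $p$ as $|R|\to0$.
\end{theorem}

\begin{proof}
Let $R'\supset R$ be grids of $[s,t]$. We pass from $R$ to $R'$ in rounds $j=0,1,\dots$. Call a cell active if its interior contains a point of $R'$, and suppose that all active cells have length at most $2^{-j}|R|$ before round $j$. In each active cell, first insert the largest point of $R'$ that does not exceed the midpoint, and then the smallest point of $R'$ that exceeds it, unless these points are already present. The cell between them is not active, and the other cells have at most half the original length. This maintains the assumption, and the procedure ends after finitely many rounds. Applying Lemma~\ref{lem:key} twice in each round gives
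\[
\|K^R-K^{R'}\|_\op\le2\,\Omega(|R|).
\]
Any two grids have a common refinement. Hence $K^R$ converges in norm, as $|R|\to0$, to an operator $\bar K_{st}$ that satisfies \eqref{main}.

Each $K^R$ is the transition operator of a coupling of $\rho_s$ and $\rho_t$. These couplings form a weakly compact set, so the same is true of $\bar K_{st}$. Using grids that contain $\tau$, norm convergence gives $\bar K_{st}=\bar K_{s\tau}\bar K_{\tau t}$. Kolmogorov's extension theorem then provides $p$.

For the last claim, fix times $s_1<\dots<s_m$ and measurable functions $|\phi_i|\le1$, and consider $\E_{r^R}\prod_i\phi_i(x_{s_i})$. If $R$ contains all the $s_i$, convergence follows from \eqref{main}. In general, for small $|R|$, each cell $[s,t]$ contains at most one $s_i$ in its interior. Inserting this point changes the expectation by
\[
\E\big[F\,\phi_i(x_{s_i})\,(\E[G|x_{s_i}]-\E[G|x_s,x_{s_i}])\big],
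\]
where $F$ and $G$ are functions of $x_s$ and $x_t$, respectively, bounded by one. The total change is therefore at most $m\kappa(|R|)$, which tends to zero.
\end{proof}

Theorem~\ref{thm:dini} applies, for instance, when $\kappa(h)=O(|\log h|^{-1-\delta})$ for some $\delta>0$. The next result shows that it fails for $\delta=0$. We call $\omega:(0,1]\to(0,1]$ a \emph{regular modulus} if it is nondecreasing, $\omega(0+)=0$, and $\omega(h)/\sqrt h$ is nonincreasing.

\begin{theorem}\label{thm:sharp}
Let $\omega$ be a regular modulus with $\sum_j\omega(2^{-j})=\infty$. Then there is a stationary scalar Gaussian process on $[0,1]$, with continuous paths and $\kappa\le\omega$, such that the law of $(x_0,x_1)$ under $r^{R_N}$ does not converge.
\end{theorem}

\begin{proof}
Let $\theta_j=\pm\omega(2^{-j})/28$ for $j\ge0$. Since these terms tend to zero and are not absolutely summable, we can choose the signs so that the partial sums $\Theta_m=\sum_{j\le m}\theta_j$ stay in $[0,1]$ and accumulate at both $0$ and $1$. For $h\ge0$, define
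\begin{align*}
\gamma(h)&=h+\sum_j\theta_j2^{-j}\big(1-e^{-2^jh}\big)\\
&=\frac2\pi\int_0^\infty\frac{1-\cos\xi h}{\xi^2}\Big(1+\sum_j\frac{\theta_j\,\xi^2}{\xi^2+4^j}\Big)\d\xi .
\end{align*}
By summation by parts, the last factor lies in $[1,2]$. Thus $h\le\gamma(h)\le2h$, and $e^{-\gamma(|h|)}$ is positive definite by the L\'evy--Khintchine formula. Let $x$ be the centered Gaussian process with this covariance. It has a continuous version by Kolmogorov's criterion.

Let $a\le b$ be the two gaps of a triple $s<\tau<t$. The correlation of $x_s$ and $x_t$ given $x_\tau$ is
\[
\varrho=\frac{e^{-\gamma(a+b)}-e^{-\gamma(a)-\gamma(b)}}{\sqrt{(1-e^{-2\gamma(a)})(1-e^{-2\gamma(b)})}} .
\]
The denominator is at least $\sqrt{ab}/2$. The absolute value of the numerator is at most
\begin{multline*}
|\gamma(a)+\gamma(b)-\gamma(a+b)|\\
\le\sum_j|\theta_j|2^{-j}\big(1-e^{-2^ja}\big)\big(1-e^{-2^jb}\big).
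\end{multline*}
If $2^jb\le1$, we use $\omega(2^{-j})\le\omega(b)(2^jb)^{-1/2}$ and $1-e^{-z}\le z$. If $2^jb>1$, we use $\omega(2^{-j})\le\omega(b)$ and $1-e^{-2^ja}\le\sqrt{2^ja}$. In both cases, the $j$-th term is at most
\[
\tfrac1{28}\,\omega(b)\sqrt{ab}\,\min\{(2^jb)^{1/2},(2^jb)^{-1/2}\}.
\]
The minima sum to less than $7$, so $|\varrho|\le\omega(b)/2$. The maximal correlation of a Gaussian pair is the absolute value of its correlation~\cite{gebelein}. Applying this given $x_\tau$, we obtain \eqref{kappa} with the constant $|\varrho|/\sqrt{1-\varrho^2}\le\omega(b)$. Hence $\kappa\le\omega$.

Under $r^{R_N}$, the pair $(x_0,x_1)$ is Gaussian with correlation $e^{-N\gamma(1/N)}$. Let $\varphi(z)=(1-e^{-z})/z$, so that $|\varphi(2^i)-\mathbf 1_{i\le0}|\le2^{-|i|}$ for integers $i$. For $N=2^m$,
\[
N\gamma(1/N)=1+\sum_j\theta_j\varphi(2^{j-m})=1+\Theta_m+o(1),
\]
which does not converge.
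\end{proof}

As a first application, we consider jump noise. Here Girsanov's theorem cannot remove the control, and our bound on the memory decays with an exponent that can be arbitrarily small.

\begin{corollary}\label{cor:stable}
Let $\d x_t=u_t\,\d t+\d L_t$ in $\R^n$, where $L$ is an isotropic $\alpha$-stable $(\mathcal F_t)$-L\'evy process with $1<\alpha<2$, and $u$ is progressively measurable with $\|u_t\|\le M$. Then $\kappa(h)\le\exp(2cMh^{1-1/\alpha})-1$ for some $c=c(n,\alpha)$. In particular, Theorem~\ref{thm:dini} applies, with error $O(|R|^{1-1/\alpha})$.
\end{corollary}

\begin{proof}
The stable semigroup satisfies $\|\nabla S_h\phi\|\le Ch^{-1/\alpha}S_h\phi$ for bounded $\phi\ge0$~\cite{bj}. Take a smooth compactly supported $\phi\ge0$ and $A\in\mathcal F_\tau$, and let $\psi(\sigma)=\E[\mathbf 1_AS_{t-\sigma}\phi(x_\sigma)]$ on $[\tau,t]$. By It\^o's formula, for almost every $\sigma$,
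\[
|\psi'(\sigma)|=\big|\E[\mathbf 1_A\,u_\sigma\!\cdot\!\nabla S_{t-\sigma}\phi(x_\sigma)]\big|\le\frac{CM\,\psi(\sigma)}{(t-\sigma)^{1/\alpha}} .
\]
By Gr\"onwall's inequality, both laws in \eqref{chi} have densities between $\exp(\pm cMh^{1-1/\alpha})$ with respect to $S_{t-\tau}(x_\tau,\cdot)$. The claim follows from \eqref{chi}.
\end{proof}

\section{Density Steering and Schr\"odinger Bridges}

We now turn to the system \eqref{sys}. Under matched noise, write
\[
v_{s,t}=\E[v_t|x_{[s,t]}],\qquad\bar v_t(x_t)=\E[v_t|x_t],
\]
with $\bar v$ jointly measurable, and define
\[
\Delta(R)=\frac12\sum_k\int_{t_k}^{t_{k+1}}\E\|v_{t_k,t}-\bar v_t(x_t)\|^2\,\d t .
\]

\subsection{Existence of the Limit}

\begin{theorem}\label{thm:matched}
Assume that the noise in \eqref{sys} is matched, and let $r$ be the law of $x$ under a finite-energy policy. Then there is a Markov weak solution $p$ of
\begin{equation}\label{closed}
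\d x_t=\big(b_t(x_t)+D\bar v_t(x_t)\big)\d t+D\,\d w_t,
\end{equation}
with the same marginals as $r$, such that
\begin{equation}\label{excess}
\KL(r^R\|p)\le\KL(r^R\|q)-\KL(p\|q)=\Delta(R),
\end{equation}
and $\Delta(R)\to0$ as $|R|\to0$. If, in addition, $\|v_t\|\le M$, then
\begin{equation}\label{sqrt}
\|K^R-\bar K_{0T}\|_\op\le14M\sqrt{|R|}.
\end{equation}
\end{theorem}

\begin{proof}
We first show that, for all but countably many $t$, the germ $\mathcal G_t=\bigcap_{s<t}\sigma(x_{[s,t]})$ equals $\sigma(x_t)$ up to $q$-null sets. Let $\mathcal H_t=\sigma(x_{[t,T]})$ and $\mathcal H_{t-}=\bigcap_{s<t}\mathcal H_s$. For each rational $a$, fix a countable dense subset of $L^2(\sigma(x_{[0,a]}),q)$. For each $F$ in these sets, $t\mapsto\|\E_q[F|\mathcal H_t]\|_2$ is monotone. Let $t>0$ be a continuity point of all these functions. If $a<t$, reverse martingale convergence and the Markov property of $q$ give
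\[
\E_q[F|\mathcal H_{t-}]=\E_q[F|\mathcal H_t]=\E_q[F|x_t].
\]
By path continuity, such $F$ are dense in $L^2(\sigma(x_{[0,t]}),q)$. The identity therefore holds for $F=\mathbf 1_A$ with $A\in\mathcal G_t$. Its left side is then $\mathbf 1_A$, which proves the claim.

Since $r\ll q$, it follows that $v_{s,t}\to\bar v_t(x_t)$ in $L^2$ as $s\uparrow t$, for almost every $t$. The integrand of $\Delta(R)$ is at most $\E\|v_t\|^2$, so $\Delta(R)\to0$ by dominated convergence.

Let $\bar J=\frac12\int_0^T\E\|\bar v_t(x_t)\|^2\d t$. The chain rule for the KL divergence and Proposition~\ref{prp:follmer} give
\[
\KL(r^R\|q)=\frac12\sum_k\int_{t_k}^{t_{k+1}}\E\|v_{t_k,t}\|^2\d t=\bar J+\Delta(R).
\]
For $R'\supset R$, the function $\log(\d r^{R'}/\d q)$ is a sum of integrable functionals of single cells of $R'$. On these cells, $r^R$ and $r^{R'}$ agree. Hence
\begin{equation}\label{pyth}
\KL(r^R\|r^{R'})=\KL(r^R\|q)-\KL(r^{R'}\|q)\le\Delta(R).
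\end{equation}
By Pinsker's inequality, $r^R$ converges in total variation to a law $p$ as $|R|\to0$. By \eqref{pyth} and lower semicontinuity, $\KL(r^R\|p)\le\Delta(R)$. Conditional independence is preserved by total variation limits, and any given time can be included in the grids. Thus $p$ is Markov.

Under $r^R$, subtracting the drift $v_{t_k,t}$ from $y$ on each cell leaves a Brownian motion in the filtration of $x$. It differs from $W_t=y_t-\int_0^t\bar v_\tau(x_\tau)\d\tau$ by at most $\sqrt{2T\Delta(R)}$ in $L^2(r^R)$. Passing to the limit, we obtain
\[
\E_p\big[Fe^{i\xi\cdot(W_t-W_s)}\big]=e^{-\|\xi\|^2(t-s)/2}\,\E_p[F]
\]
for bounded $F=F(x_{[0,s]})$. Thus $p$ solves \eqref{closed}. Proposition~\ref{prp:follmer} gives $\KL(p\|q)=\bar J$, which completes the proof of \eqref{excess}.

Finally, let $\|v_t\|\le M$, and let $s<\tau<t\le s+h$. By Proposition~\ref{prp:follmer}, given either $(x_s,x_\tau)$ or $x_\tau$, the process $y-y_\tau$ on $[\tau,t]$ is a Brownian motion with a nonanticipative drift bounded by $M$. The likelihood ratio of these two laws is a stochastic exponential whose integrand is bounded by $2M$. Its second moment is at most $e^{4M^2h}$, so \eqref{chi} gives $\kappa(h)^2\le e^{4M^2h}-1$. For $M\sqrt h\le1/7$, this yields $\kappa(h)\le2.05M\sqrt h$ and $2\Omega(h)\le14M\sqrt h$, and \eqref{sqrt} follows from Theorem~\ref{thm:dini}. For larger meshes, \eqref{sqrt} holds because both operators are contractions.
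\end{proof}

The bound \eqref{sqrt} depends neither on $T$, nor on $n$, nor on the Lipschitz constant of $b$, and the policy may have arbitrary memory. The matching assumption is needed, in the following sense.

\begin{corollary}\label{cor:iff}
Let $b_t(x)=Ax$. The law of $(x_0,x_T)$ under $r^{R_N}$ converges weakly for every initial law and every finite-energy policy if and only if $\operatorname{range}B\subset\operatorname{range}D$.
\end{corollary}

\begin{proof}
Sufficiency follows from Theorem~\ref{thm:matched}. If the inclusion fails, there are vectors $c,e$ with $c^\top D=0$ and $c^\top Be=1$. Let $\tilde A=A-Bec^\top A$, so that $c^\top\tilde A=0$, and let $m$ solve $\dot m=\tilde Am+Be$ with $m_{T/2}=0$. For a uniform random sign $S$, take
\[
x_0=Sm_0,\qquad u_t=e\,(S-c^\top Ax_t).
\]
Then $x_t=Sm_t+\zeta_t$, where $\zeta$ is Gaussian and independent of $S$, and $c^\top x_t=S(t-T/2)$. Thus $x_t$ determines $S$ for $t\ne T/2$, while $x_{T/2}$ is independent of $S$. For odd $N$, the chain never changes $S$, so $c^\top x_T=-c^\top x_0$. For even $N$, it passes through the time $T/2$, and $x_T$ is independent of $x_0$.
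\end{proof}

\subsection{Rate of Convergence of the Cost}

By \eqref{excess}, $\Delta(R)$ is the SB cost that remains to be saved by randomizing more often. We bound it for two classes of policies.

\begin{theorem}\label{thm:rate}
Assume the setting of Theorem~\ref{thm:matched}.

(i) Let $v_t=v^\ell_t(x_t)$, where the label $\ell$ is drawn at time zero from a finite set with weights $\lambda$, and the feedback laws are measurable with $\|v_t^\ell\|\le M$. Let $H(\lambda)$ be the Shannon entropy of the weights and $J=\frac12\E\int_0^T\|v_t\|^2\d t$. Then
\[
\Delta(R)\le|R|\,M^2\big(H(\lambda)+J\big).
\]

(ii) Let $v$ be a martingale with $\E\|v_T\|^4<\infty$. Then
\[
\Delta(R)\le|R|\,\big(\E\|v_T\|^2+T\,\E\|v_T\|^4\big).
\]
\end{theorem}

\begin{proof}
Both parts use the fact that the state cannot lose more information than it starts with or acquires. Suppose that a function $\Phi$ and a nonnegative additive interval function $\beta$ satisfy
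\begin{equation}\label{Phi}
0\le\Phi(t,t)\le\Phi(s,t)\le\Phi(s,s)+\beta(s,t),\quad s\le t.
\end{equation}
For $t\in[t_k,t_{k+1}]$, applying \eqref{Phi} on $[t_k,t]$ and on $[t,t_{k+1}]$ gives
\begin{multline*}
0\le\Phi(t_k,t)-\Phi(t,t)\\
\le\Phi(t_k,t_k)-\Phi(t_{k+1},t_{k+1})+\beta(t_k,t_{k+1}).
\end{multline*}
Integrating and summing over the cells, we get
\begin{equation}\label{sum}
\sum_k\int_{t_k}^{t_{k+1}}\!\!\big(\Phi(t_k,t)-\Phi(t,t)\big)\d t\le|R|\big(\Phi(0,0)+\beta(0,T)\big).
\end{equation}

For (i), let $\Phi(s,t)$ be the mutual information $I(\ell;x_{[s,t]})$. Then $\Phi(s,t)-\Phi(s,s)=I(\ell;x_{[s,t]}|x_s)$. This is at most the expected KL divergence of the law of $x_{[s,t]}$ given $(\ell,x_s)$ from any law that depends on $x_s$ alone. By Proposition~\ref{prp:follmer}, \eqref{Phi} therefore holds with $\beta(s,t)=\frac12\int_s^t\E\|v_\tau\|^2\d\tau$. Moreover,
\[
v_{s,t}-\bar v_t(x_t)=\sum_\ell\big(\mathbb P(\ell|x_{[s,t]})-\mathbb P(\ell|x_t)\big)v_t^\ell(x_t).
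\]
By Pinsker's inequality, the mean square of this vector is at most
\[
2M^2I(\ell;x_{[s,t]}|x_t)=2M^2\big(\Phi(s,t)-\Phi(t,t)\big).
\]
Since $\Phi(0,0)\le H(\lambda)$, the claim follows from \eqref{sum}.

For (ii), let $\Phi(s,t)=\E\|v_{s,t}\|^2$, so that the left side of \eqref{sum} is $2\Delta(R)$. Write $\d\langle v,w\rangle_t=\Gamma_t\,\d t$. For fixed $s$, the Fujisaki--Kallianpur--Kunita filtering equation~\cite[Theorem~8.1]{ls}, with the signal $v$ and the observation $y$, reads
\[
\d v_{s,t}=\big(\E[\Gamma_t|x_{[s,t]}]+\operatorname{Cov}(v_t|x_{[s,t]})\big)\d\nu_t,
\]
where $\nu$ is the Brownian motion of Proposition~\ref{prp:follmer}. The Frobenius norm of a covariance is at most its trace. By It\^o's isometry and Jensen's inequality, \eqref{Phi} holds with
\[
\beta(s,t)=2\int_s^t\E\big[\|\Gamma_\tau\|_F^2+\|v_\tau\|^4\big]\d\tau .
\]
The claim follows from \eqref{sum}, because $\Phi(0,0)\le\E\|v_0\|^2$, $\E\int_0^T\|\Gamma_t\|_F^2\d t\le\E\|v_T\|^2-\E\|v_0\|^2$, and $\E\|v_t\|^4\le\E\|v_T\|^4$.
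\end{proof}

Part (ii) is designed for bridge mixtures. Take the reference $\d x_t=\sqrt\epsilon\,\d w_t$, and let $r$ be the mixture of its bridges with an endpoint coupling $\pi$. The drift of $r$ is a F\"ollmer drift, and hence a martingale~\cite{follmer,lehec}. Its terminal value is the score
\[
v_T=\sqrt\epsilon\,\nabla_{x_T}\log\frac{\d\pi}{\d q_{0T}}(x_0,x_T),
\]
provided that the density is weakly differentiable in $x_T$ and this score is square integrable. If the score is in $L^4(\pi)$, the discrete projection of~\cite{gushchin} is thus within $O(1/N)$, in relative entropy, of the continuous projection of~\cite{shi}. For GMMs with nonsingular covariances, $v$ is a Gaussian martingale given the label $(i,j)$. Hence the SB chain of~\cite{source} converges to the diffusion of~\cite{flow} at the rate $1/N$, both in cost and in relative entropy.

\section{Connections with Existing Literature}

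\subsection{Limits of Markovian Projections}

The law $r^R$ is not new. Brunick and Shreve~\cite{bs} used subsequential weak limits of such concatenations to extend Gy\"ongy's mimicking theorem~\cite{gyongy}. Those limits need not be Markov. Boubel and Juillet~\cite{boubel} studied processes made Markov at finitely many times, and obtained a Markov limit along suitably chosen grids for quantile processes on the line. Ley~\cite{ley} treated scalar Gaussian processes, where the limit is governed by the decorrelation rate at short times and need not be unique. Theorem~\ref{thm:sharp} uses this mechanism and adds the control of $\kappa$. Pitcho~\cite{pitcho} studies limit points of the same construction on continuous paths. In comparison, Theorem~\ref{thm:dini} gives convergence along all grids, with an error bound, and uses no order, Gaussian or semimartingale structure. Its hypothesis is sufficient for an individual process, and we do not claim that it is necessary.

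Under finite entropy, the existence of a Markov process with prescribed marginals is known~\cite{cl,abg}, and \eqref{pyth} is a Pythagorean identity in the sense of Csisz\'ar~\cite{csiszar}; see also~\cite{gushchin,source}. The contribution of Theorems~\ref{thm:matched} and~\ref{thm:rate} is the convergence of the discrete projections and its rate. Throughout, the component feedback acts continuously between randomizations. We do not treat the variant of noisy density steering in which the component policies are redesigned for a zero-order hold at each $N$.

\subsection{Related Techniques}

Theorem~\ref{thm:dini} can be read as a sewing lemma, and the bisection in its proof is standard in that setting. The noncommutative sewing lemma of~\cite{fpm} adds up the local defects, and so needs them to be of order $h^{1+\delta}$, or to satisfy a similar summability condition. Stochastic sewing~\cite{le} allows centered defects of order $h^{1/2+\delta}$. In Lemma~\ref{lem:key}, each defect is charged to the $L^2$ energy dissipated in its cell, as in parabolic energy estimates, and a Dini modulus suffices.

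Telescoping of estimation errors, as in Theorem~\ref{thm:rate}, also appears in the analysis of diffusion samplers~\cite{benton}. Example~2 below adapts the mixing and unmixing constructions of Depauw~\cite{depauw} and of Huysmans and Titi~\cite{ht}, which concern rough vector fields, to a mixture of constant velocities.

\section{Examples}

\paragraph{Example 1} The first example shows that both bounds of Theorem~\ref{thm:rate} have the correct order in $N$ and in the size of the control, already for the SB policy of~\cite{source}.

\begin{proposition}\label{prp:lower}
Let $T=\epsilon=1$, $M\ge1$, $\rho_0=\N(0,4M^2)$ and $\rho_1=\frac12\sum_\pm\N(\pm M,4M^2+1)$. For the mixture of the two component SBs and all $N\ge M^2$,
\[
\frac{M^4}{28N}\le\KL(r^{R_N}\|p)=\Delta(R_N)\le\frac{2M^4}{N}.
\]
\end{proposition}

\begin{proof}
The component SBs have constant drifts, so $v_t=SM$ for a uniform sign $S$ independent of $x_0$. Since the drifts are bounded, the equality follows from Girsanov's theorem. The upper bound is Theorem~\ref{thm:rate}.

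Let $\Sigma=4M^2+t$ and $\tau=t-s\le M^{-2}$. Regressing $w_t-w_s$ on $x_0+w_t$ gives
\[
x_t-x_s-\frac\tau\Sigma\,x_t=\mu S+\zeta,\qquad\mu=M\tau\Big(1-\frac t\Sigma\Big).
\]
Here $\zeta$ is independent of $(S,x_t)$ and has variance at most $\tau$, and $\frac45M\tau\le\mu\le M\tau$. Let $V=\operatorname{Var}(S|x_t)$. Given $x_t$, the best linear estimate of $S$ from $\mu S+\zeta$ explains a variance of at least
\[
\frac{\mu^2V^2}{\mu^2V+\tau}\ge\frac8{25}M^2\tau V^2.
\]
Since $\E[S|x_t]=\tanh(Mtx_t/\Sigma)$ and $M^2t^2/\Sigma\le\frac14$, we have $\E V\ge1-\frac14-\frac1{16}$. Therefore $\E\|v_{s,t}-\bar v_t(x_t)\|^2\ge M^4\tau/7$. Integrating over the cells gives the lower bound.
\end{proof}

\paragraph{Example 2} The counterexample in Corollary~\ref{cor:iff} uses singular marginals that collide at one instant. The second example has bounded densities at all times. Its components are translations, and hence minimum-effort solutions for $\dot x=u$.

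\begin{proposition}\label{prp:three}
Let $T=8$, let $e_0=0$, and let $e_1,e_2$ be the standard basis of $\R^2$. There is a mixture of three processes $x_t=x_0+te_\ell$, each with $x_0$ uniform on a bounded set $S^\ell$ of positive area, for which the law of $(x_0,x_T)$ under $r^{R_N}$ does not converge, even along the powers of two.
\end{proposition}

\begin{proof}
We take the weights proportional to the areas of the sets $S^\ell$. At a grid time $t$, the chain then chooses uniformly among the labels with $x-te_\ell\in S^\ell$ and moves by $he_\ell$, where $h=T/N$.

\emph{The sets.} Write $x=(\xi,\eta)$, and call $\sigma=t-\xi-\eta$ the phase. Let $\delta_0=1$ and $\delta_{j+1}=2^{-12}\delta_j^4$. Let $z_j=\xi$ for even $j$ and $z_j=\eta$ for odd $j$, and define the digits $a_j=\lfloor z_j/\delta_j\rfloor\bmod2$. Place disjoint half-open intervals $I_j,I_j'$ of length $\delta_j$ in $(0,3)$, in the order
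\[
I_0,\ I_1,\ I_2,\ \dots,\ \dots,\ I_2',\ I_1',\ I_0'.
\]
For each $j$, let the component that moves in the direction of $z_j$ occupy the region
\[
\{\sigma\in I_j,\ a_{j+1}=1\}\cup\{\sigma\in I_j',\ a_{j+1}=0\}.
\]
Both $\sigma$ and $z_{j+1}$ are constant along its motion, so this region does translate with the required velocity. Let $S^0=[-20,20]^2$, and let $S^1,S^2$ be the parts of these regions at time zero that lie in $S^0$.

We condition on $x_0\in[0,1]^2$. Then $x_0$ is uniform on this square and its phase lies in $[-2,0]$. The chain stays in $[0,9]^2$, so the truncation to $S^0$ does not affect it.

\emph{The moves.} Take $h=\delta_m^3$ and let $m\to\infty$. A step with the label $0$ increases the phase by $h$, and the other steps preserve it. Thus, at each phase value where it is covered by a moving component, the chain makes a geometric number of steps in that direction, with mean $1$ and variance $2$.

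The initial phase is uniform modulo $h$. Hence the probability of visiting some $I_j$ or $I_j'$ with $j>m$ is at most $2\sum_{j>m}\delta_j/h\to0$, and we discard this event. For $j\le m$, each of $I_j,I_j'$ contains exactly $\delta_j/h$ phase values. Crossing $I_j$ with $a_{j+1}=1$, or $I_j'$ with $a_{j+1}=0$, therefore increases $z_j$ by $\delta_j$ plus a centered error of variance $2h\delta_j$. We call this a move of level $j$. Otherwise the state does not change.

Drawing the geometric variables in advance, we can bound the sum of the absolute errors by a variable $\mathcal E$ that is independent of $x_0$ and satisfies $\E\mathcal E\le3\sqrt h$. After each crossing, $z_j$ differs from its initial value by a multiple of $\delta_j$, up to an error of $3\delta_{j+2}+\mathcal E$. The probability that, for some $j\le m$, the initial $z_j$ is this close to $\delta_j\mathbb Z$ is at most
\[
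\sum_{j\le m}\frac{6\,(\delta_{j+2}+\sqrt h)}{\delta_j}\le0.01+o(1).
\]
We discard this event as well, together with $\{\mathcal E>1/8\}$. Moves of levels below $j$ change $z_j$ by even multiples of $\delta_j$, up to the errors just counted. Hence, for $j\le m$, the digit $a_j$ flips exactly when a move of level $j$ is made. Also, since $t=\sigma+\xi+\eta$, the phase passes $3$ before the time $T$.

\emph{The parity.} Let $k_j\in\{0,1,2\}$ be the number of moves of level $j$. Then $k_j=1$ if and only if $a_{j+1}$ has the same value at $I_j$ and at $I_j'$. Nothing moves between $I_m$ and $I_m'$, so $k_m=1$. For $j<m$, we have $k_j=1$ if and only if $k_{j+1}$ is even. Therefore $k_0=1$ for even $m$, and $k_0\in\{0,2\}$ for odd $m$.

For large $m$, with conditional probability at least $0.98$, the displacement $\xi_T-\xi_0$ is thus within $1/4$ of $1$ if $m$ is even, and within $1/4$ of $\{0,2\}$ if $m$ is odd. Since the square $[0,1]^2$ has positive probability and a null boundary, this rules out weak convergence.
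\end{proof}

\section{Conclusions}

We have shown that the errors made by randomizing at every step add up over time scales and not over time steps. As a result, a Dini condition on the three-point memory of a process, which is optimal among regular moduli, guarantees a Markov continuous-time limit that does not depend on the grids. For linear time-invariant systems with Brownian noise, all finite-energy policies have such a limit exactly when the noise is matched. Under matched noise, the SB cost of finite mixtures of bounded feedback laws, and of martingale drifts in $L^4$, converges at the optimal rate $1/N$. Without noise, three translating components can already make the transport plan depend on the number of steps, however large that number is.

\end{document}
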